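\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Parallel gradient boosting beyond separable losses:\\ exact convergence conditions and optimal projection directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel gradient boosting fits one base model per iteration to a projection of the gradient, and shares that model among $M$ outputs. It is known to minimize the empirical risk when the loss is separable, the sublevel set is compact, and every output is selected infinitely often. No rate accompanies this result. We remove separability and characterize the orders of selection that guarantee convergence: the reciprocal lengths of the minimal intervals in which all outputs are selected must have an infinite sum. For trees with leaf-wise line search, infinitely many selections of each output are enough. Compactness is unnecessary for all separable losses and for the multiclass cross-entropy. We then prove that, with compactness, the expected excess risk after $T$ iterations is $O(\rho/T)$, where $\rho$ measures the cost of projecting. Sampling an output uniformly gives $\rho=\Theta(M)$. Sampling a direction on the sphere gives $\rho=O(\Lambda/\log\Lambda)$, where $\Lambda$ is the smaller of $M$ and the logarithm of the number of base models. No black-box rule for choosing directions, even an adaptive one, improves this order.
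\end{abstract}

\section{Introduction}

Estimating a conditional distribution by boosting requires many outputs, such as one per quantile level or one per class. Fitting a base model for each output at each iteration is expensive. Parallel gradient boosting (PGB), studied by \citet{chapelle}, calls the weak learner once per iteration. It projects the pseudo-residuals on a direction of $\R^M$, fits a single-output model to this projection, and uses a line search to update all the outputs with that model.

The main theorem of \citet[Theorem~3]{chapelle} states that PGB converges in empirical risk under the following conditions. The loss is a sum of smooth convex functions of the individual outputs. Each of the resulting problems has a compact sublevel set. The directions are canonical basis vectors, each used infinitely often. The proof treats the outputs one at a time, so it does not apply to losses that couple them and does not show any benefit from sharing models. Those authors leave open the convergence rate, the application to multiclass classification, and the theoretical comparison of rules for choosing directions.

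\paragraph{Contributions.}
We address these three questions at the level of the empirical risk.
\begin{enumerate}
\item Without separability, we give a necessary and sufficient condition on the order of the outputs (Theorem~\ref{th:order}). For $M=2$ it reduces to selecting both outputs infinitely often. For $M\ge3$ it is strictly stronger.
\item We show that infinitely many selections suffice for separable losses with no compactness assumption. They also suffice for nonseparable losses, including the cross-entropy, when the base models are trees with leaf-wise line search (Theorem~\ref{th:free}).
\item We prove convergence rates (Theorem~\ref{th:rate}). With directions uniform on the sphere, projecting costs a factor bounded independently of $M$. For trees with $J$ leaves, $n$ observations and $d$ features, this factor is $O(J\log(Jdn))$.
\item We prove that the factor obtained with the sphere has optimal order among all black-box direction rules, whereas uniform sampling of outputs loses a factor of order $M$ (Theorem~\ref{th:lower}).
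\end{enumerate}

\paragraph{Organization of this paper.}
Section~\ref{sec:background} gives the setting and earlier work, and Section~\ref{sec:pgb} the procedure and assumptions. Sections~\ref{sec:conv} and \ref{sec:rates} state the results on convergence and on rates. Section~\ref{sec:discussion} discusses their scope. The proofs are in the appendix.

\section{Background}\label{sec:background}

\subsection{Problem formulation}

Fix observations $(x_i,y_i)_{i\le n}$ and a loss $L(y,\cdot):\R^M\to[0,\infty)$. We identify a single-output base model with its vector of values on the sample. The base models then form a set $\cH\subset\R^n$, with linear span $S\neq\{0\}$. A predictor is a matrix $Z\in\R^{n\times M}$ with rows $Z_i$, and the attainable predictors form the space $\cE$ of matrices with columns in $S$. The empirical risk and its infimum are
\[
f(Z)=\sum_{i=1}^nL(y_i,Z_i)\quad(Z\in\cE),\qquad f_\star=\inf_{\cE}f .
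\]
Unmarked norms are Euclidean or Frobenius. Gradients are taken within $\cE$. Thus $\nabla f$ is the matrix of pseudo-residuals with its columns projected on $S$, which leaves their inner products with base models unchanged. We write $\Gamma=\{Z\in\cE:f(Z)\le f(0)\}$. The loss is \emph{separable} if $L(y,z)=\sum_m\ell_m(y,z_m)$ with each $\ell_m\ge0$.

\subsection{Related works}

\paragraph{Boosting with projected gradients.}
\citet{joly} introduced tree boosting on random output projections, including Gaussian and coordinate projections. They show that the training loss decreases, without identifying its limit. \citet{iosipoi} bound the error that sketching causes in split scores. To our knowledge, the theorem of \citet{chapelle} is the strongest earlier guarantee that these methods reach the minimal risk. Simultaneous greedy approximation in Hilbert spaces was studied by \citet{lutoborski}. The recursion behind our rates is standard: see \citet{locatello} for matching pursuit, and \citet{lu} for single-output boosting with random subsets of base models. The new ingredient in Theorem~\ref{th:rate} is a sharp estimate of what one projection loses.

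\paragraph{Orders of relaxation.}
Divergence of the sum of reciprocal cycle lengths is a classical sufficient condition for relaxation and projection methods \citep{tb,tseng}. We use their Cauchy--Schwarz argument for the sufficiency part of Theorem~\ref{th:order}. Our proof of Theorem~\ref{th:free}(b) adapts the trapping arguments used for arbitrary orders of projections \citep{bauschke,kiwiel}. PGB differs from block coordinate descent because its line search moves every output, including those not selected. Our counterexample exploits this through the known device of rotating a vector by many small projections \citep[see, e.g.,][]{kopecka}.

\paragraph{Oracle lower bounds.}
Hiding a random direction behind nearly spherical decoys is a familiar way to prove oracle lower bounds. In particular, it underlies the $\sqrt{k/\log k}$ barrier for approximating the radius of a convex body in $\R^k$ \citep{brieden}. Theorem~\ref{th:lower} uses this idea along a whole boosting trajectory.

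\section{Parallel gradient boosting}\label{sec:pgb}

\subsection{General procedure}

Fix a shrinkage parameter $\alpha\in(0,1]$. Let $Z_0=0$ and $G_t=\nabla f(Z_t)$. At iteration $t\ge1$, a unit vector $\beta_t\in\R^M$ is chosen and the weak learner returns
\begin{equation}\label{eq:oracle}
h_t\in\argmin_{h\in\cH}\ip{h}{G_{t-1}\beta_t}.
\end{equation}
\emph{Standard PGB}, the procedure of \citet{chapelle}, then sets
\[
Z_t=Z_{t-1}+\alpha h_t\gamma_t^\top,\qquad \gamma_t\in\argmin_{\gamma\in\R^M}f(Z_{t-1}+h_t\gamma^\top).
\]

Our positive results allow more general steps. Choose a subspace $V_t\subset S$ containing $h_t$, and let $\cE_t$ be the space of matrices with columns in $V_t$. We require only that
\begin{equation}\label{eq:step}
Z_t\in Z_{t-1}+\cE_t,\qquad f(Z_t)\le f(Z_{t-1})-\alpha\delta_t,\qquad
\delta_t:=f(Z_{t-1})-\inf_{Z_{t-1}+\cE_t}f .
\end{equation}
A \emph{run} is any sequence satisfying \eqref{eq:oracle} and \eqref{eq:step}. By convexity, standard PGB produces a run with $V_t=\R h_t$. When $\alpha<1$, condition \eqref{eq:step} can be met even if the line search has no minimizer, as happens with the cross-entropy.

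For regression trees, let $\cH$ consist of the vectors of norm at most one that are constant on the leaves of some tree in the class. Then \eqref{eq:oracle} is least-squares tree fitting, up to normalization. Leaf-wise line search takes $V_t$ to be the space of vectors constant on the leaves of the fitted tree.

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{as:smooth}
The function $f$ is convex and its gradient is $K$-Lipschitz.
\end{assumption}

\begin{assumption}[Base models]\label{as:base}
The set $\cH$ is symmetric and lies in the unit ball, and every linear functional attains its minimum on it.
\end{assumption}

Both are implied by the hypotheses of \citet{chapelle}. We replace their compactness assumption with a variant of the good asymptotic behavior of \citet{auslender}.

\begin{assumption}[Asymptotic regularity]\label{as:reg}
If $Z^k\in\Gamma$ and $\nabla f(Z^k)\to U$, then $f-\ip{U}{\cdot}$ is bounded below on $\cE$, and $(Z^k)$ is a minimizing sequence for it.
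\end{assumption}

\begin{proposition}\label{prop:reg}
Under Assumption~\ref{as:smooth}, Assumption~\ref{as:reg} holds if $\Gamma$ is compact. It also holds if $f$ is a finite sum of terms $\phi\circ A$, where $A$ is affine and $\phi$ is either a nonnegative differentiable convex function of one real variable or the function $\phi(s)=\log(1+\sum_je^{s_j})$.
\end{proposition}

The second case covers every separable smooth convex loss and the multiclass cross-entropy. It still applies after adding a penalty against quantile crossing such as $\sum_m(z_m-z_{m+1})_+^2$. It does not require a minimizer to exist.

\section{Convergence without separability}\label{sec:conv}

Consider first canonical directions $\beta_t=e_{m_t}$. A \emph{sweep} is an interval of iterations in which all $M$ outputs are selected, and which is minimal for inclusion with this property. Write $|I|$ for the number of iterations in $I$.

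\begin{theorem}[Exact condition on the order of the outputs]\label{th:order}
Fix $\alpha\in(0,1]$ and a sequence $(m_t)$, and let $\beta_t=e_{m_t}$. Consider the condition
\begin{equation}\label{eq:sweep}
\sum_{I\text{ sweep}}\frac1{|I|}=\infty .
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eq:sweep} holds, then under Assumptions~\ref{as:smooth}--\ref{as:reg} every run satisfies $f(Z_t)\to f_\star$.
\item[(b)] If \eqref{eq:sweep} fails, there is a problem satisfying Assumptions~\ref{as:smooth}--\ref{as:reg}, with $\Gamma$ compact, on which standard PGB has $\lim_tf(Z_t)>f_\star$. In this problem, $h_t$ and $\gamma_t$ are unique at every iteration.
\end{enumerate}
\end{theorem}

For $M=2$ all sweeps have length two, so \eqref{eq:sweep} says that both outputs are selected infinitely often. For $M=3$, cycle through the outputs and stay $j^2$ iterations on the $j$-th stop. The sweeps have lengths $j^2+2$, so convergence can fail although each output has asymptotic frequency $1/3$. Separability therefore cannot simply be deleted from the theorem of \citet{chapelle}. The next result gives three settings in which no condition on sweep lengths is needed.

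\begin{theorem}[Convergence without conditions on sweep lengths]\label{th:free}
Suppose that Assumptions~\ref{as:smooth} and \ref{as:base} hold. Then $f(Z_t)\to f_\star$ in each of the following cases.
\begin{enumerate}
\item[(a)] The loss is separable, the procedure is standard PGB, and each canonical direction is used infinitely often.
\item[(b)] Assumption~\ref{as:reg} holds, the subspaces $V_t$ belong to a finite family, and the limit points of $(\beta_t)$ span $\R^M$.
\item[(c)] Assumption~\ref{as:reg} holds, and the directions are random with $\E[\beta_t\beta_t^\top\mid\text{past}]=I_M/M$. Convergence is then almost sure.
\end{enumerate}
\end{theorem}

Part (a) is the theorem of \citet{chapelle} without its compactness assumption. Part (b) applies to trees with leaf-wise line search, since a sample has finitely many partitions. In particular, such trees minimize the multiclass cross-entropy under every order that selects each class infinitely often.

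\section{Rates and the choice of the projection direction}\label{sec:rates}

\subsection{Upper bounds}

Define the atomic norm
\[
\|Z\|_\cH=\inf\Big\{\sum_j\|\gamma_j\| : Z=\sum_jh^j\gamma_j^\top,\ h^j\in\cH\Big\}.
\]
There is a constant $C_\cH\ge1$, \emph{independent of $M$}, such that $\|Z\|_\cH\le C_\cH\|Z\|$. Indeed, if the columns of $B$ are $r$ base models forming a basis of $S$, then $Z=BB^+Z$ and we may take $C_\cH=\sqrt r\,\|B^+\|_{\rm op}$. When $\Gamma$ is compact, fix a minimizer $Z_\star$ and let
\[
D=\max_{Z\in\Gamma}\|Z-Z_\star\|_\cH .
\]
Suppose that $\cH$ is contained in a union of $N$ subspaces of dimension at most $J$, and put
\[
\Lambda=\min\{M,\ 2J+4\log N\}.
\]
One can always take $N=1$ and $J=n$. A family of $N$ pairs $\pm h$ has $J=1$. Trees with at most $J$ leaves on $d$ numeric features have $N\le(Jdn)^{J-1}$, by counting the choices of leaf, feature and threshold at each split.

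\begin{theorem}[Convergence rates]\label{th:rate}
Suppose that Assumptions~\ref{as:smooth} and \ref{as:base} hold and that $\Gamma$ is compact. Draw each $\beta_t$ independently of the past, uniformly on the canonical basis or uniformly on the unit sphere. Put
\[
\rho=M\quad\text{for the canonical basis},\qquad
\rho=\frac{3\Lambda}{\log(1+\Lambda)}\quad\text{for the sphere}.
\]
Then every run satisfies, for all $T\ge1$,
\begin{equation}\label{eq:rate}
\E f(Z_T)-f_\star\le\frac{2\rho KD^2}{\alpha T}.
\end{equation}
If $f$ is also $\mu$-strongly convex, then
\[
\E f(Z_T)-f_\star\le\Big(1-\frac{\alpha\mu}{\rho KC_\cH^2}\Big)^T\big(f(0)-f_\star\big).
\]
\end{theorem}

An ideal multi-output weak learner, which maximizes $\|G_{t-1}^\top h\|$ over $\cH$, gives the same bounds with $\rho=1$. Thus $\rho$ is the cost of replacing it with one single-output call. For the sphere, this cost is bounded independently of $M$, with no assumption that the outputs are related. In the strongly convex case, for fixed $K/\mu$, the number of base models needed to reach a given relative accuracy is likewise bounded independently of $M$.

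\subsection{Lower bounds}

A \emph{black-box direction rule} is any randomized procedure that computes $\beta_t$ from the data, the loss, $\alpha$, the horizon $T$, and the earlier iterates and base models. It has no other access to $\cH$. It may inspect the full gradient matrix. A \emph{least-squares problem} has $f(Z)=\frac12\|Z-Y\|^2$ for some $Y\in\cE$. Such a problem is separable and strongly convex, with $K=1$ and $f_\star=0$.

\begin{theorem}[Optimality of the factor $\rho$]\label{th:lower}
Consider standard PGB with any $\alpha\in(0,1]$.
\begin{enumerate}
\item[(a)] Let $1\le k\le M$ and $T\ge k^2/\alpha$. For every black-box direction rule, there are a least-squares problem with at most $3^{k+1}$ pairs of base models and a weak learner solving \eqref{eq:oracle} such that
\[
\E f(Z_T)-f_\star\ge\frac{k}{2048\log(4kT)}\cdot\frac{KD^2}{\alpha T}.
\]
\item[(b)] Let $T\ge M/\alpha$, and sample the directions uniformly on the canonical basis. There are a least-squares problem with three pairs of base models and a weak learner solving \eqref{eq:oracle} such that
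\[
\E f(Z_T)-f_\star\ge\frac{M}{192}\cdot\frac{KD^2}{\alpha T}.
\]
\end{enumerate}
\end{theorem}

To compare (a) with Theorem~\ref{th:rate}, take $J=1$, any $M$, and any $N\ge9$. The integer $k=\min\{M,\lfloor\log_3N\rfloor-1\}$ satisfies $\Lambda/16\le k\le\Lambda$. For fixed $\alpha$, the two bounds then agree up to a constant at all horizons $T\ge k^2/\alpha$ that are polynomial in $\Lambda$. Hence no black-box rule satisfies \eqref{eq:rate} with $\rho=o(\Lambda/\log\Lambda)$. On the problem in (b), canonical sampling needs $\rho\ge M/384$, whereas the sphere has $\rho<10$.

\section{Discussion}\label{sec:discussion}

The direction rule matters in two ways. For convergence alone, condition \eqref{eq:sweep} describes exactly the orders of outputs that work for all losses and base models in our setting. For speed, uniform directions on the sphere are optimal in the worst case. The experiments of \citet{chapelle} found little difference between the sphere and the canonical basis. This is compatible with our results, since the problem in Theorem~\ref{th:lower}(b) puts all the signal in one output.

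Our results concern the empirical risk, smooth losses and an exact weak learner. They cover smoothed pinball losses, but not the pinball loss itself, and they do not establish Bayes consistency. The base models in our negative results are constructed for the purpose and are not trees. At horizons that are superpolynomial in $\Lambda$, a factor $\log T/\log\Lambda$ remains between Theorems~\ref{th:rate} and \ref{th:lower}(a).

\begin{appendices}

\section{Proofs of theoretical results}

\subsection{Preliminary estimates}

We use two standard facts about a convex function $f$ with $K$-Lipschitz gradient \citep[Theorem~2.1.5]{nesterov}. A gradient step of size $1/K$ decreases $f$ by at least $\|\nabla f\|^2/(2K)$. Moreover,
\begin{equation}\label{eq:coco}
f(A)\ge f(B)+\ip{\nabla f(B)}{A-B}+\tfrac1{2K}\|\nabla f(A)-\nabla f(B)\|^2 .
\end{equation}
Let $\kappa(G)=\sup_{h\in\cH}\|G^\top h\|$. The definition of the atomic norm gives, for $G,Z\in\cE$,
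\begin{equation}\label{eq:dual}
\ip GZ\le\kappa(G)\|Z\|_\cH,\qquad\text{and hence}\qquad\|G\|\le C_\cH\,\kappa(G).
\end{equation}

\begin{lemma}\label{lem:basic}
Suppose that Assumptions~\ref{as:smooth} and \ref{as:base} hold, and let $P_t$ be the orthogonal projection onto $\cE_t$. Every run satisfies $\sum_t\delta_t\le f(0)/\alpha$ and
\begin{gather}
\|G_{t-1}^\top h_t\|^2\le\|P_tG_{t-1}\|^2\le2K\delta_t,\label{eq:gain}\\
\|G_{t-1}\beta_t\|^2\le2KC_\cH^2\,\delta_t,\qquad\|G_t-G_{t-1}\|^2\le8K\delta_t.\label{eq:slow}
\end{gather}
\end{lemma}
\begin{proof}
The bound on the sum follows by telescoping \eqref{eq:step}. A gradient step within $Z_{t-1}+\cE_t$ gives the second inequality in \eqref{eq:gain}. The first holds because $h_t\in V_t$ and $\|h_t\|\le1$.

Apply \eqref{eq:dual} to the single column $q=G_{t-1}\beta_t$. By \eqref{eq:oracle} and symmetry,
\[
\|q\|\le C_\cH|\ip{h_t}{q}|\le C_\cH\|G_{t-1}^\top h_t\|,
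\]
which gives the first bound in \eqref{eq:slow}. Finally, let $B=(Z_{t-1}+Z_t)/2$. Adding \eqref{eq:coco} for $A=Z_{t-1}$ and $A=Z_t$ gives
\[
\tfrac1{4K}\|G_t-G_{t-1}\|^2\le f(Z_{t-1})+f(Z_t)-2f(B)\le2\delta_t,
\]
since $B\in Z_{t-1}+\cE_t$ and $f(Z_t)\le f(Z_{t-1})$.
\end{proof}

As $f(Z_t)$ is nonincreasing, Assumption~\ref{as:reg} with $U=0$ gives the implication
\begin{equation}\label{eq:enough}
\liminf_t\|G_t\|=0\quad\Longrightarrow\quad f(Z_t)\to f_\star .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:reg}}

It suffices to prove that every subsequence of $(Z^k)$ has a further subsequence with the required property. If $\Gamma$ is compact, extract a subsequence converging to some $Z$. Then $\nabla f(Z)=U$, so $Z$ minimizes $f-\ip U\cdot$.

For the second case, we claim the following for each admissible $\phi$. If $\phi(s^k)$ is bounded, then along a subsequence $\nabla\phi(s^k)$ tends to some $u$, and $\phi(s^k)-\ip u{s^k}$ tends to $\inf(\phi-\ip u\cdot)>-\infty$.

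In one variable, this is clear if $(s^k)$ has a bounded subsequence. Otherwise we may assume by symmetry that $s^k\to+\infty$. Then $\phi$ is nonincreasing and bounded below, so $\phi'(s^k)\to0$ and $\phi(s^k)\to\inf\phi$.

For $\phi(s)=\log(1+\sum_je^{s_j})$, the coordinates of $s^k$ are bounded above. Extract a subsequence along which those in a set $Q$ converge to a finite vector $\bar s$ and the others tend to $-\infty$. Let $\phi_Q$ be the same function of the coordinates in $Q$ only. The gradients tend to the vector $u$ that equals $\nabla\phi_Q(\bar s)$ on $Q$ and zero elsewhere. For every $s$,
\[
\phi(s)-\ip us\ge\phi_Q(s_Q)-\ip{u_Q}{s_Q}\ge\phi_Q(\bar s)-\ip{u_Q}{\bar s},
\]
and the right side is the limit along the subsequence. This proves the claim.

Now let $f=\sum_l\phi_l\circ A_l$. The terms are nonnegative, so each is bounded on $\Gamma$. Apply the claim to each term in turn, obtaining vectors $u_l$. By the chain rule, $f(Z)-\ip UZ$ differs by a constant from $\sum_l[\phi_l(A_lZ)-\ip{u_l}{A_lZ}]$. Along the subsequence, each bracket tends to its finite infimum. The subsequence is therefore minimizing. \qed

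\subsection{Proof of Theorem~\ref{th:order}}

Sweeps are not nested, so they can be listed as $I_k=[p_k,q_k]$ with both endpoints strictly increasing. By minimality, $m_{p_k}$ is selected only once in $I_k$. Sweeps that contain a common iteration therefore begin with distinct outputs. Consequently, each iteration lies in at most $M$ sweeps, and $q_k<p_{k+M}$.

\begin{proof}[Proof of part (a)]
Let $I=[p,q]$ be a sweep. For each output $m$, choose $t\in I$ with $m_t=m$. By \eqref{eq:slow},
\[
\|G_{p-1}e_m\|\le\|G_{t-1}\beta_t\|+\sum_{r=p}^{t-1}\|G_r-G_{r-1}\|\le\sqrt{8K}\,C_\cH\sum_{r\in I}\sqrt{\delta_r}.
\]
The Cauchy--Schwarz inequality gives $\|G_{p-1}\|^2\le8KMC_\cH^2|I|\sum_{r\in I}\delta_r$. Summing over sweeps,
\[
\sum_k\frac{\|G_{p_k-1}\|^2}{|I_k|}\le\frac{8KM^2C_\cH^2f(0)}{\alpha}.
\]
Condition \eqref{eq:sweep} forces $\liminf_t\|G_t\|=0$, and \eqref{eq:enough} applies.
\end{proof}

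For part (b), necessarily $M\ge2$. We will keep a nonzero residual in an output that is not being selected, and move it to another output before it can be detected. The first lemma finds time for these moves. The second lets us prescribe the answers of the weak learner without ties.

\begin{lemma}\label{lem:windows}
Suppose that every output is selected infinitely often and that \eqref{eq:sweep} fails. There are disjoint intervals $W_1<W_2<\cdots$ of even lengths $\nu_k$, and outputs $a_1,a_2,\ldots$, with the following properties: $\sum_k1/\nu_k<\infty$, $a_k\ne a_{k+1}$, and $a_k$ is not selected from the first iteration of $W_k$ through the last iteration of $W_{k+1}$.
\end{lemma}
\begin{proof}
There are infinitely many sweeps. Put $a_k=m_{p_k}$, and let $r>q_k$ be the next selection of $a_k$ after $p_k$. The interval $[p_k+1,r]$ contains all outputs, so it contains a later sweep, and $q_{k+1}\le r$. Since $a_k$ is selected in $I_{k+1}$, also $q_{k+1}\ge r$. Thus $a_k$ is not selected in $(p_k,q_{k+1})$, and in particular $a_{k+1}\neq a_k$. It remains to find ordered intervals $W_k\subset(p_k,q_k)$ with suitable lengths.

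Let $\nu_k$ be the largest even integer not exceeding $\min_{k\le j<k+M}(|I_j|-2)/M$. As $\sum_j1/|I_j|<\infty$, there is a $k_0$ such that $\nu_k>0$ for $k\ge k_0$ and $\sum_{k\ge k_0}1/\nu_k<\infty$. Set $r_k=0$ and reset $\nu_k=0$ for $k<k_0$. For $k\ge k_0$, let $W_k$ consist of the $\nu_k$ integers following $\max(p_k,r_{k-1})$, and let $r_k=\max W_k$.

We prove $r_k<q_k$ by induction. Either $r_{k-M}=0$ or $r_{k-M}<q_{k-M}<p_k$. Hence
\[
r_k\le\max(p_k,r_{k-M})+\sum_{k-M<i\le k}\nu_i\le p_k+|I_k|-2=q_k-1 .
\]
Renumbering from $k_0$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:steer}
For every $\alpha\in(0,1]$, there are $\lambda\ge1$, a starting point in $\R^2$, and unit vectors $w_1,w_2,\ldots$ with the following property. Minimize $\frac12(z_1^2+\lambda z_2^2)$ by exact line searches along $w_1,w_2,\ldots$, each shrunk by $\alpha$. The gradient $s_j$ before step $j$ satisfies
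\begin{equation}\label{eq:gap}
|\ip{s_j}{w_j}|>\max\Big\{\tfrac12\|s_j\|,\ \sup_{i\ne j}|\ip{s_j}{w_i}|\Big\},
\end{equation}
and the step lengths are summable.
\end{lemma}
\begin{proof}
Step $j$ has length at most $\|s_j\|$, so geometric decay of the gradients gives summability.

If $\alpha<1$, take $1<\lambda<1/\alpha$, $s_1=(1,1)$ and $w_j=s_j/\|s_j\|$. A step multiplies the two gradient coordinates by $1-\alpha\eta$ and $1-\alpha\eta\lambda$, for some $\eta\in[1/\lambda,1]$. Both factors lie in $(0,1-\alpha/\lambda]$, and the second is strictly smaller. The gradients thus decay geometrically, and their polar angles decrease strictly within $(0,\pi/4]$. This gives \eqref{eq:gap}.

If $\alpha=1$, take $\lambda=1$. For $j\ge0$, let $w_j$ have polar angle $j\pi/2+2^{-j}$, and choose a nonzero $s_1\perp w_0$. Then $s_j\perp w_{j-1}$ for every $j$, and the lines spanned by $s_j$ and $w_j$ form the angle $2^{-j}\le1/2$. Hence $\|s_{j+1}\|=\|s_j\|\sin2^{-j}\neq0$. For $i\ne j$, the angle between the lines spanned by $s_j$ and $w_i$ is at least $\frac74\,2^{-j}$ if $i-j$ is even, and at least $\pi/2-1>1/2$ otherwise. Again \eqref{eq:gap} follows.
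\end{proof}

\begin{proof}[Proof of part (b)]
Suppose first that every output is selected infinitely often, and apply Lemma~\ref{lem:windows}. By discarding initial terms, we may assume that all the $\nu_k$ are as large as needed below. During $W_k$, for $k\ge2$, we perform a \emph{transfer} from $a_{k-1}$ to $a_k$. Neither of these outputs is selected during $W_k$. Let $t_0$ be the iteration preceding $W_2$.

If instead some output is selected only finitely often, call it $a_1$, perform no transfers, and let $t_0$ exceed its last selection time. The construction below covers both cases. Constants $C$ depend only on $\alpha$ and $M$.

\emph{Step 1: the observations.}
Take distinct covariates and labels $y_i=i$, so that each row has its own loss. Row $i$ has loss $\frac12u_i^2$, where the residual $u_i$ equals $\ip{\omega_i}{Z_i}$ plus a constant. Its gradient is $u_i\omega_i$. We use the following rows.
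\begin{itemize}
\item For each output $m$, a \emph{storage} row and an \emph{anchor} row, both with $\omega=e_m$.
\item For each pair of distinct outputs $\{m,m'\}$, a \emph{bridge} row with $\omega=-(e_m+e_{m'})$.
\item For each $m$, two \emph{steering} rows with $\omega=e_m$ and $\omega=\sqrt\lambda\,e_m$. Their constants are chosen so that they carry the problem of Lemma~\ref{lem:steer} in column $m$.
\end{itemize}
The initial residuals of the non-steering rows are zero, except for a small value $\varepsilon\in(0,1]$ on the storage row of $a_1$.

We now prescribe vectors $h_t$ and follow the standard updates along them. Step~4 will show that the weak learner selects these vectors. If $t$ is the $j$-th selection of $m_t$, put $w_j$ on the steering rows of $m_t$. During a transfer from $a$ to $b$, put entries $(\eta_1,\eta_2,\eta_3)$, specified below, on the storage rows of $a$ and $b$ and on their bridge. Put $1$ on the anchor row of every output other than $m_t$ and, during a transfer, $a$ and $b$. All other entries are zero.

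The line search splits into independent problems. Coordinate $m_t$ of $\gamma$ performs step $j$ of Lemma~\ref{lem:steer}. During a transfer, $(\gamma_a,\gamma_b)$ solves a problem on three rows. The anchors force all other coordinates to be zero, and the anchor residuals remain zero.

\emph{Step 2: the transfers.}
Let $u\in\R^3$ collect the three residuals involved in a transfer. At the start, $u$ is a positive multiple of $(1,0,0)$. The line search can add to $u$ any vector of the form
\begin{equation}\label{eq:plane}
\big(\eta_1\gamma_a,\ \eta_2\gamma_b,\ -\eta_3(\gamma_a+\gamma_b)\big).
\end{equation}
Let $\ell$ be a unit vector of the form $(x,y,y)$ or $(y,x,y)$, with $x\ge1/2$. Choose $\eta=(y,x,x)$ in the first case and $\eta=(x,y,x)$ in the second. Then \eqref{eq:plane} is an isomorphism from $\R^2$ onto $\ell^\perp$, and its inverse has norm at most $C$. The line search therefore has a unique solution, and the update is
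\[
u\longmapsto(1-\alpha)u+\alpha\ip u\ell\ell .
\]
Suppose that $u$ and $\ell$ form an angle $\varphi<\pi/2$. The update turns $u$ towards $\ell$ by the angle
\[
\psi(\varphi)=\varphi-\arctan\big((1-\alpha)\tan\varphi\big)=\alpha\varphi+O(\varphi^3).
\]
It multiplies $\|u\|$ by a factor in $[\cos\varphi,1]$, and $\|(\gamma_a,\gamma_b)\|\le C\varphi\|u\|$.

We move the direction of $u$ along the great circle arc from $(1,0,0)$ to $(1,1,1)/\sqrt3$, and then along the arc from there to $(0,1,0)$. These two circles consist of vectors of the two forms above. Each arc has length $\theta=\arccos(1/\sqrt3)<\pi/3$. For large $\nu_k$, there is a $\varphi_k\le C/\nu_k$ with $\psi(\varphi_k)=2\theta/\nu_k$ and $\theta+\varphi_k\le\pi/3$. At each iteration, choose $\ell$ on the current circle, at angle $\varphi_k$ ahead of $u$. It satisfies $x\ge1/2$.

Each arc takes exactly $\nu_k/2$ iterations. At the end of $W_k$, the storage residual of $a$ and the bridge residual are exactly zero, and the storage residual of $b$ is positive. Since $\sum_k\nu_k\varphi_k^2<\infty$, the risk at all times is at least
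\begin{equation}\label{eq:floor}
\frac{\varepsilon^2}2\prod_{k\ge2}(\cos\varphi_k)^{2\nu_k}>0 .
\end{equation}

\emph{Step 3: keeping the iterates bounded.}
Write $\gamma_t=\gamma_t'+\gamma_t''$, where $\gamma_t'$ is the component along $e_{m_t}$. Lemma~\ref{lem:steer} gives $\sum_t\|\gamma_t'\|<\infty$. The vector $\gamma_t''$ vanishes outside the transfers, and $\sum_{t\in W_k}\|\gamma_t''\|\le C$. All entries of $h_t$ lie in $[-1,1]$. It therefore suffices to bound the partial sums of $h_t\gamma_t''^\top$, and nothing is needed if there are no transfers.

We use the following result of \citet{barany}: for any sequence of vectors of norm at most $R$ in $\R^p$, there are signs for which all signed partial sums have norm at most $2pR$.

Consider a non-steering row $i$. Apart from a finite initial segment, time splits into finite periods that begin and end with $u_i=0$ and meet at most two transfers each. For the storage row of $a_k$, one such period runs from the start of $W_k$ to the end of $W_{k+1}$. For a bridge, a period is a transfer that uses it. All remaining periods can be single iterations.

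Reversing the sign of the entries $h_{t,i}$ throughout a period reverses $u_i$ during that period. It changes no $\gamma_t$ and no other residual. It also reverses the sum of $h_{t,i}\gamma_t''$ over the period, and the sum of the norms of these terms is at most $2C$. The cited result thus provides signs that keep row $i$ bounded.

For the steering rows, reversing $w_j$ in $h_t$ reverses $\gamma_t'$ and changes neither $\gamma_t''$ nor any residual. It reverses the bounded contribution $w_j\gamma_t''^\top$. Applying the cited result to each pair of steering rows keeps them bounded too. We fix all these signs. The iterates $Z_t$ and the line search minimizers $Z_{t-1}+h_t\gamma_t^\top$ are now bounded, and \eqref{eq:floor} is unchanged.

\emph{Step 4: the weak learner.}
Let $\cH$ be the closure of $\{\pm h_t:t\ge1\}\cup\{\pm e_i/2:i\le n\}$, so that $S=\R^n$. Suppose that $t$ is the $j$-th selection of $m_t$. If $t>t_0$, Lemma~\ref{lem:windows} (or the choice of $a_1$, if there are no transfers) shows that $\ip{\omega_i}{e_{m_t}}=0$ for every non-steering row with nonzero residual. Thus $G_{t-1}e_{m_t}$ equals $s_j$ on the steering rows of $m_t$ and vanishes elsewhere.

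On those two rows, every $h_{t'}$ with $t'\neq t$ equals $0$ or $\pm w_i$ for some $i\neq j$. The strict inequality \eqref{eq:gap} shows that \eqref{eq:oracle} has a unique solution, which is $h_t$ or $-h_t$. Both give the same update.

If $t\le t_0$, the column may have one further entry, equal to $\varepsilon$. This changes each inner product by at most $\varepsilon$. The finitely many gaps in \eqref{eq:gap} concerned do not depend on $\varepsilon$ or on the chosen signs. The same conclusion therefore holds for small enough $\varepsilon$. Dividing $\cH$ by $\sqrt n$ gives Assumption~\ref{as:base} and does not change the trajectory.

\emph{Step 5: compactness.}
Let $B\subset\R^M$ be a closed ball containing the rows of all iterates, of all line search minimizers, and of one matrix whose residuals are all zero. Add $\frac12\operatorname{dist}(z,B)^2$ to the loss of each row. This term is convex, smooth and nonnegative, and it vanishes on $B$ together with its gradient. The gradients at the iterates and the unique line search minimizers are unchanged. Now $\Gamma$ is compact and $f_\star=0$, while $f(Z_t)$ stays above \eqref{eq:floor}.
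\end{proof}

\subsection{Proof of Theorem~\ref{th:free}}

(a) Write $f(Z)=\sum_mf_m(Ze_m)$. The line search decouples, so by convexity each sequence $f_m(Z_te_m)$ is nonincreasing. By Lemma~\ref{lem:basic}, $G_{t-1}e_m\to0$ along the iterations with $m_t=m$. Each $f_m$ satisfies Assumption~\ref{as:reg} on $S$ by Proposition~\ref{prop:reg}. Therefore $f_m(Z_te_m)\to\inf_Sf_m$, and summing over $m$ gives the result.

(b) Since $\|G_t\|^2\le2Kf(0)$, the gradients have a limit point $U$. By Assumption~\ref{as:reg}, the function
\[
\Phi(Z)=f(Z)-\ip UZ-\inf_\cE\big(f-\ip U\cdot\big)
\]
is well defined, and $\liminf_t\Phi(Z_t)=0$. Smoothness gives $\|G_t-U\|^2\le2K\Phi(Z_t)$.

There are finitely many projections $P_t$, so there is a $c>0$ such that $\|P_tU\|<c$ implies $P_tU=0$. Choose $t_1$ such that $2K\Phi(Z_{t_1})<c^2/4$ and $2K\delta_t<c^2/4$ for all $t>t_1$. Suppose that $t>t_1$ and $2K\Phi(Z_{t-1})<c^2/4$. By \eqref{eq:gain},
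\[
\|P_tU\|\le\|P_tG_{t-1}\|+\|G_{t-1}-U\|<c .
\]
Hence $U\perp\cE_t$, and $\Phi(Z_t)-\Phi(Z_{t-1})=f(Z_t)-f(Z_{t-1})\le0$. By induction, $\Phi(Z_t)$ is nonincreasing from $t_1$ onwards. It thus tends to zero, so the whole sequence $G_t$ tends to $U$.

Lemma~\ref{lem:basic} gives $G_{t-1}\beta_t\to0$. Therefore $U\beta=0$ for every limit point $\beta$ of the directions. These span $\R^M$, so $U=0$, and \eqref{eq:enough} applies.

(c) By isotropy and Lemma~\ref{lem:basic},
\[
\sum_t\E\|G_{t-1}\|^2=M\sum_t\E\|G_{t-1}\beta_t\|^2<\infty .
\]
So $G_t\to0$ almost surely, and \eqref{eq:enough} applies. \qed

\subsection{Proof of Theorem~\ref{th:rate}}

The main step is to show that a model fitted to one random projection is useful for the outputs taken together.

\begin{lemma}\label{lem:gauss}
Fix $G\in\cE$. Let $\beta$ follow either distribution in Theorem~\ref{th:rate}, and let $h_\beta$ minimize $\ip h{G\beta}$ over $\cH$. Then $\E\|G^\top h_\beta\|^2\ge\kappa(G)^2/\rho$.
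\end{lemma}
\begin{proof}
For the canonical basis, symmetry gives $\|G^\top h_{e_m}\|\ge|\ip{h_{e_m}}{Ge_m}|\ge|\ip h{Ge_m}|$ for every $h\in\cH$. Square, average over $m$, and take the supremum over $h$.

For the sphere, we may assume that $\kappa(G)=1$. Write $\beta=\xi/\|\xi\|$ with $\xi$ standard Gaussian in $\R^M$, and define
\[
F(\xi)=\max_{h\in\cH}\ip{G^\top h}{\xi}.
\]
This function is convex and $1$-Lipschitz. The vector $-G^\top h_\beta$ is a subgradient at $\xi$, so it equals $\nabla F(\xi)$ almost surely. Put
\[
v=\E\|\nabla F(\xi)\|^2=\E\|G^\top h_\beta\|^2,\qquad a=\E F(\xi)\ge0 .
\]
We show that a small $v$ forces $a$ to be both small and large.

The vector $\nabla F(\xi)$ lies in one of $N$ fixed subspaces of dimension at most $J$, namely the images under $G^\top$ of those covering $\cH$. Let $Q_1,\ldots,Q_N$ be the orthogonal projections onto these images. Jensen's inequality gives
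\[
\E\max_j\|Q_j\xi\|^2\le4\log\sum_j\E e^{\|Q_j\xi\|^2/4}\le4\log(N2^{J/2})\le2J+4\log N .
\]
The left side is also at most $M$, hence at most $\Lambda$. Since
$F(\xi)=\ip{\nabla F(\xi)}\xi\le\|\nabla F(\xi)\|\max_j\|Q_j\xi\|$,
the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:mean}
a^2\le\Lambda v .
\end{equation}

In the other direction, the Gaussian Poincar\'e inequality states that $\operatorname{Var}F(\xi)\le\E\|\nabla F(\xi)\|^2$ \citep[Theorem~3.20, extended to Lipschitz functions by mollification]{blm}. Also $F(\xi)\ge|\ip{G^\top h}\xi|$ for every $h\in\cH$. Let $\|G^\top h\|$ approach $1$. With $g$ a standard normal variable, we obtain
\[
v\ge\E(|g|-a)_+^2=\frac2{\sqrt{2\pi}}\int_0^\infty x^2e^{-(a+x)^2/2}\,dx
\ge\frac{2e^{-a^2}}{\sqrt{2\pi}}\int_0^\infty x^2e^{-x^2}dx=\frac{e^{-a^2}}{2\sqrt2}.
\]
Together with \eqref{eq:mean}, this shows that $z=\Lambda v$ satisfies $3ze^z\ge\Lambda$. Finally,
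\[
e^{3z}-1=2e^{3z/2}\sinh(3z/2)\ge3ze^z\ge\Lambda,
\]
so $v\ge\log(1+\Lambda)/(3\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Let $\Delta_t=f(Z_t)-f_\star$. By \eqref{eq:step}, \eqref{eq:gain} and Lemma~\ref{lem:gauss},
\begin{equation}\label{eq:rec}
\E[\Delta_t\mid\text{past}]\le\Delta_{t-1}-\frac{\alpha\,\kappa(G_{t-1})^2}{2K\rho}.
\end{equation}
Convexity and \eqref{eq:dual} give $\Delta_{t-1}\le\ip{G_{t-1}}{Z_{t-1}-Z_\star}\le D\kappa(G_{t-1})$. We may assume that $D>0$. With $b=\alpha/(2K\rho D^2)$, Jensen's inequality gives
\[
\E\Delta_t\le\E\Delta_{t-1}-b(\E\Delta_{t-1})^2 .
\]
As long as these expectations are positive, $1/\E\Delta_t\ge1/\E\Delta_{t-1}+b$. Summation proves \eqref{eq:rate}.

Under strong convexity, \eqref{eq:dual} gives $\kappa(G_{t-1})^2\ge\|G_{t-1}\|^2/C_\cH^2\ge2\mu\Delta_{t-1}/C_\cH^2$. Substituting in \eqref{eq:rec} proves the second bound.
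\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Take $n=k+1$, and let $Y\in\R^{n\times M}$ have $I_k$ as its upper left block and zeros elsewhere. Then $f(0)=k/2$. For $0<s\le1/4$, put $c=\sqrt{1-s^2}$. A \emph{decoy} is a unit vector $\pm(sv,\pm c)\in\R^{k+1}$, where $v\in\R^k$ is a unit vector and the two signs are chosen freely. In the problems below $S=\R^n$, so $G_t=Z_t-Y$.

\begin{lemma}\label{lem:decoy}
As long as standard PGB has used only decoys, each iteration decreases $f$ by at most $4\alpha s^2$.
\end{lemma}
\begin{proof}
A step along a unit vector $h$ maps $G$ to $(I-\alpha hh^\top)G$ and decreases $f$ by $(\alpha-\alpha^2/2)\|G^\top h\|^2$. In particular, $\|G_t\|_{\rm op}\le\|Y\|_{\rm op}=1$.

Let $R$ consist of the first $k$ rows of $G$, and let $b^\top$ be its last row. For $h=(sv,\pm c)$, we have $G^\top h=sR^\top v\pm cb$, and $b$ becomes
\[
(1-\alpha c^2)b\mp\alpha cs\,R^\top v .
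\]
Since $b=0$ initially and $\|R^\top v\|\le1$, induction gives $\|b\|\le s/c$. Thus $\|G^\top h\|\le2s$.
\end{proof}

\begin{proof}[Proof of part (a)]
Set
\[
s^2=\frac k{16\alpha T},\qquad\sigma^2=\frac{k^2}{128\,\alpha T\log(4kT)} .
\]
The condition $\alpha T\ge k^2$ gives $s\le1/4$ and $\sigma\le c$. By the usual volume argument, the unit sphere of $\R^k$ has a $1$-net $\mathcal N$ with at most $3^k$ points. It satisfies $\max_{v\in\mathcal N}\ip vq\ge\|q\|/2$ for all $q\in\R^k$.

Let $u_1,\ldots,u_k$ be the columns of a uniformly random orthogonal matrix, and put
\[
\cH=\{\pm(sv,\pm c):v\in\mathcal N\}\cup\{\pm(\sigma u_j,0):j\le k\}.
\]
There are at most $2\cdot3^k+k\le3^{k+1}$ pairs.

We first bound $D$. The vector $e_{k+1}$ is the difference of two decoys divided by $2c$. Expanding the columns of $Z$ in the orthonormal basis $(u_1,0),\ldots,(u_k,0),e_{k+1}$ gives $\|Z\|_\cH\le\sigma^{-1}\sqrt{k+1}\,\|Z\|$. The set $\Gamma$ is the ball of radius $\sqrt k$ around $Y$. For every choice of the $u_j$, therefore,
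\begin{equation}\label{eq:D}
D^2\le2k^2/\sigma^2=256\,\alpha T\log(4kT).
\end{equation}

Fix a way of choosing a best decoy for each query. The weak learner returns this decoy whenever it solves \eqref{eq:oracle}, and returns any solution otherwise. Consider an auxiliary run that uses the same direction rule and the same internal randomness, but always receives the chosen best decoy. Its queries $G_{t-1}\beta_t=(q_t,q_t')\in\R^k\times\R$ are independent of the $u_j$.

The best decoy has absolute inner product at least $s\|q_t\|/2$ with the query. The true run thus agrees with the auxiliary run through iteration $T$ on the event
\begin{equation}\label{eq:event}
\sigma|\ip{u_j}{q_t}|\le s\|q_t\|/2\qquad\text{for all }j\le k\text{ and }t\le T .
\end{equation}
A uniform unit vector $u\in\R^k$ satisfies $\mathbb P(|\ip uq|>x\|q\|)\le2e^{-kx^2/2}$ \citep[Lemma~2.2]{ball}. Hence \eqref{eq:event} fails with probability at most
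\[
2kT\exp\Big(-\frac{ks^2}{8\sigma^2}\Big)=\frac12 .
\]
On that event, Lemma~\ref{lem:decoy} gives $f(Z_T)\ge k/2-4\alpha s^2T=k/4$. So $\E f(Z_T)\ge k/8$ on average over the orthogonal matrix, and therefore for at least one fixed matrix. Combining this with \eqref{eq:D} proves the bound.
\end{proof}

\begin{proof}[Proof of part (b)]
Use the construction with $k=1$ and append a zero row to $Y$. Let $s^2=M/(16\alpha T)\le1/16$ and
\[
\cH=\{\pm(s,c,0),\ \pm(s,-c,0),\ \pm(0,0,1)\}.
\]
The third row of the gradient stays zero, as do all its columns but the first. When another column is selected, the weak learner returns $(0,0,1)$ and the iterate does not move. When the first column is selected, it returns a best decoy. These choices solve \eqref{eq:oracle}.

The first column is selected $T/M$ times on average, so Lemma~\ref{lem:decoy} gives
\[
\E f(Z_T)\ge\frac12-\frac{4\alpha s^2T}M=\frac14 .
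\]
Expanding in the canonical basis of $\R^3$ gives $\|Z\|_\cH\le\sqrt3\,\|Z\|/s$, and $\Gamma$ has radius one. Hence $D^2\le3/s^2=48\alpha T/M$, and the bound follows.
\end{proof}

\end{appendices}

\end{document}
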